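\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\FIFO}{\mathrm{FIFO}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pin}{\mathrm{Pin}}
\newcommand{\Fork}{\mathrm{Fork}}

\title{On the Existence of Logarithmically Leak-Competitive\\ Cache Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of cache misses of a program shows in its execution time and can reveal its secrets. Ca\~nones, K\"opf, and Reineke proved that no deterministic cache algorithm dominates another in this respect. They left open whether randomization changes this.

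We show that it does. We consider fully-associative demand-paging caches of fixed capacity, and an adversary who sees the number of misses of one execution with $l$ accesses. For a finite main memory, we construct a single randomized algorithm that, \emph{on every program}, leaks at most $\log\log l+\OO(1)$ bits more than \emph{any} competitive deterministic algorithm with finite control. The constant depends on that algorithm and on the size of memory, but not on the program. Conversely, on some programs our algorithm leaks $\OO(1)$ bits while every deterministic algorithm leaks $\log l-\OO(1)$ bits. For any fixed $\varepsilon>0$, it can be made to incur at most $1+\varepsilon$ times the misses of an algorithm of the designer's choice, plus one. The term $\log\log l$ is optimal.

For an infinite memory, the same guarantee holds relative to any countable class of algorithms that forget unused blocks, such as LRU, FIFO, and random replacement. In this setting we also determine, up to constant factors, the trade-off between the leak ratio and the number of extra misses over LRU.
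\end{abstract}

\section{Introduction}
A cache miss takes much longer than a cache hit. An adversary who times a program therefore learns how many misses it has incurred, and this number may depend on secret data. It also depends on the cache algorithm, that is, on the rule that selects blocks for eviction. A designer would like to pick a rule that performs well and that reveals as little as possible, whatever program is run.

Ca\~nones, K\"opf, and Reineke~\cite{CKR19} made this goal precise. Their \emph{leak ratio} $r_{P,Q}(l)$ is the largest factor by which the number of timing observations under algorithm $P$ can exceed that under algorithm $Q$, over all programs with $l$ memory accesses. It is never larger than $l$. For deterministic algorithms their answer is negative: $r_{P,Q}$ and $r_{Q,P}$ agree up to a factor of two, and for algorithms such as LRU and FIFO both are linear. They ask whether randomization can avoid this conclusion, and they point out that security has no evident counterpart of the optimal algorithm against which performance is measured.

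In this paper we construct a randomized algorithm that can play this role. It is an ordinary demand-paging algorithm: it inserts no delays, issues no dummy accesses, and only decides which block to evict. Our results concern fully-associative caches of equal capacity and a single observed execution.
\begin{itemize}
\item \emph{Dominance.} One algorithm $U$ satisfies $r_{U,Q}(l)\in\OO(\log l)$ for a large class of algorithms $Q$ at once, whereas $r_{Q,U}(l)\in\Theta(l)$ for every deterministic $Q$. The class can include any countably many algorithms that forget unused blocks, deterministic or not. If main memory is finite, it can also include \emph{all} competitive deterministic algorithms with finite control. The number of misses of $U$ is at most $1+\varepsilon$ times that of any one prescribed algorithm, plus one.
\item \emph{Optimality.} No algorithm has leak ratio $o(\log l)$ relative to both LRU and FIFO. For finite memory, no competitive algorithm has leak ratio $o(\sqrt l)$ relative to a deterministic finite-control algorithm that is not competitive. Competitiveness, a notion from performance analysis, thus marks exactly which of these algorithms can be matched in security.
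\item \emph{Trade-off.} Let memory be infinite, and allow $\rho(m)$ extra misses on traces on which LRU has $m$ misses, where $\rho\ge1$ is nondecreasing and $\rho(2m)\le2\rho(m)$. The best leak ratio attainable relative to both LRU and FIFO is $\Theta\bigl(\log l+\sum_{m\le l}1/\rho(m)\bigr)$.
\end{itemize}

The upper bounds are obtained in three steps.
\begin{enumerate}
\item We fix a base algorithm and show that, whenever $Q$ drifts away from it in number of misses, so does one of finitely many \emph{probes}. A probe is an eviction rule that can be adopted at any moment. This step is needed because a demand-paging cache cannot simply switch to $Q$: it cannot fetch the blocks that $Q$ holds.
\item For finite memory, we show that a long trace on which all probes perform alike must contain patterns that force $Q$ to give up its unused blocks. This is a caching counterpart of the fact that a sequence on which no finite-state gambler wins is normal~\cite{SS72}.
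\item We turn the drift of countably many probes into noise. The resulting number of misses is spread over a range proportional to the drift, and it stays within a proportional distance of every $Q$. Each of the logarithmically many scales of drift then adds only a constant to the leak ratio.
\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} defines cache algorithms, and Section~\ref{sec:ratio} extends the leak ratio to randomized ones. Section~\ref{sec:results} states and discusses our results. Sections~\ref{sec:probes}--\ref{sec:upper} carry out the three steps above, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:related} reviews related work and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}
We fix a capacity $n\ge2$ and a finite or countably infinite set $B$ of memory blocks with $|B|>n$. A \emph{trace} is a finite sequence of accesses to blocks. Logarithms are binary, and $l\ge2$.

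\begin{defi}
A \emph{cache algorithm} maintains a \emph{content} of at most $n$ blocks, which is initially empty. An access to a block in the content is a \emph{hit} and leaves the content unchanged. Any other access is a \emph{miss} and adds the block to the content. If the content already has $n$ blocks, one of them is evicted first. The algorithm chooses this block from the accesses so far and from coins that it may toss at each access. The trace does not depend on the coins.
\end{defi}

Thus caches are fully associative and use empty lines first. At each position of a trace, all algorithms hold the same number of blocks. An algorithm has \emph{finite control} if, as in~\cite[Definition~2.1]{CKR19}, its choices are made by a machine with finitely many control states, which is told the line of each hit and the block of each miss. In the randomized case this machine has fixed transition probabilities. We use only that it has finitely many \emph{configurations} (control state and blocks in the lines) on traces over a finite set of blocks.

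We write $P(t)$ for the number of misses of $P$ on the trace $t$, and $\OPT(t)$ for the least number of misses that any choice of evictions achieves. Following~\cite{ST85}, $P$ is \emph{competitive} if $\EE\,P(t)\le c\cdot\OPT(t)+c$ for some $c$ and all $t$.

\emph{Notation:} A \emph{segment} $v$ of a trace is an interval of its accesses, and $P[v]$ is the number of misses that fall into $v$ when $P$ is run on the whole trace. A segment or word is \emph{small} if it contains at most $n$ distinct blocks. Cutting before each miss shows that, for any run of any algorithm $P$,
\begin{equation}\label{eq:pieces}
\text{every segment $v$ splits into at most $P[v]+1$ small segments.}
\end{equation}
An access to the same block as its predecessor is a \emph{repeat}. Repeats are always hits. A block \emph{lingers} in $Q$ during $v$ if $v$ does not access it and $Q$ holds it from just before $v$ until just after $v$.

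\begin{defi}\label{def:adm}
In the following conditions, the bound must hold for every trace, every starting position, and every outcome of the coins tossed before that position. An algorithm $Q$ is
\begin{itemize}
\item \emph{forgetful}, with constant $h\ge1$, if the probability that $h$ further misses occur and some block lingers up to and including the last of them is at most $1/2$;
\item \emph{settling}, with constant $h\ge1$, if $\Pr[Q[v]\ge h]\le1/2$ for each small segment $v$ that starts at this position.
\end{itemize}
We call $Q$ \emph{admissible} if it is forgetful, or if it is settling and $B$ is finite.
\end{defi}

For deterministic algorithms the two events never occur. A forgetful algorithm is settling with constant $h+n+1$. Indeed, if a small segment has that many misses, then the cache is full just before the last one. It then holds a block that the segment does not access, and this block has lingered for at least $h$ misses.

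\begin{exa}
LRU and FIFO are forgetful with $h=n$. Every marking algorithm, such as that of~\cite{FKL91}, is forgetful with $h=2n+1$. RANDOM, which evicts a uniformly chosen block, is forgetful with $h=n+\lceil n\ln 2n\rceil$. Conservative algorithms, which have at most $n$ misses on each small segment, are settling.
\end{exa}

\begin{lem}\label{lem:comp}
Let $B$ be finite and let $Q$ be deterministic with finite control. Then $Q$ is settling if and only if it is competitive. If it is neither, there are traces $u,v$ and an integer $\gamma\ge1$ such that $v$ is small and $Q(uv^m)=Q(u)+\gamma m$ for all $m$.
\end{lem}
\begin{proof}
If $Q$ is settling, then $Q(t)\le h\cdot(\OPT(t)+1)$ by~\eqref{eq:pieces}. Otherwise some small segment contains more misses than $Q$ has configurations. Two of these misses lead to the same configuration, which yields $u$ and $v$. As $\OPT(uv^m)\le|u|+n$, the algorithm is not competitive.
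\end{proof}

The following traces will be used several times.

\begin{exa}\label{ex:td}
Let $t_d=a\,x_1\,a\,x_2\cdots a\,x_{nd}\,a$, where the blocks $x_i\ne a$ either cycle through $n$ distinct blocks or are pairwise distinct. We mean the cyclic version unless stated otherwise. In both versions, LRU and FIFO miss on every $x_i$. LRU misses on $a$ only once, while FIFO misses on it again after every $n$-th of the $x_i$. Hence
\[
|t_d|=2nd+1,\qquad \LRU(t_d)=nd+1,\qquad \FIFO(t_d)=nd+1+d.
\]
\end{exa}

\section{Leak Ratio of Randomized Algorithms}\label{sec:ratio}
\subsection{Quantifying Leaks}
As in~\cite{CKR19}, a program is a nonempty set $T\subseteq B^l$ of traces, and the adversary sees the number of misses of one execution. For randomized algorithms, observations have to be weighted by their probabilities. We use the standard quantity
\[
\LL_P(T)=\sum_{y}\ \sup_{t\in T}\ \Pr[P(t)=y].
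\]
Its logarithm is the largest min-entropy leakage over all priors on $T$, also called maximal leakage~\cite{BCP09,IWK20,Smi09}. We refer to $\log\LL_P(T)$ as the number of bits leaked. For deterministic $P$, $\LL_P(T)$ is the number $|P(T)|$ of possible observations, which is the measure used in~\cite{CKR19}.

\subsection{Comparing Leaks}
\begin{defi}
The \emph{leak ratio} of $P$ relative to $Q$ is
\[
r_{P,Q}(l)=\sup_{\emptyset\ne T\subseteq B^l}\frac{\LL_P(T)}{\LL_Q(T)}.
\]
\end{defi}
For deterministic algorithms this is the leak ratio of~\cite{CKR19}. It is always at most $l$. Our upper bounds hold in the following stronger sense, which relaxes refinement of channels~\cite{ACPS12}.

\begin{defi}
$Q$ \emph{$\lambda$-emulates} $P$ at length $l$ if there is a nonnegative matrix $G$, with all row sums at most $\lambda$, such that
\[
\Pr[P(t)=y]\le\sum_q\Pr[Q(t)=q]\,G(q,y)\qquad\text{for all $t\in B^l$ and all $y$.}
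\]
\end{defi}
Taking suprema over $T$ and summing over $y$ gives $r_{P,Q}(l)\le\lambda$. Moreover, an adversary who sees $q$ under $Q$ can draw $y$ with probability $G(q,y)/\lambda$ and act as if she had seen $y$ under $P$. So for every program, every prior, and every goal, an attack that succeeds with probability $p$ under $P$ yields one that succeeds with probability at least $p/\lambda$ under $Q$.

\section{Characterizing the Best Leak Ratio}\label{sec:results}
This section states our results. The proofs are in Sections~\ref{sec:probes}--\ref{sec:lower}.

\subsection{Dominance}
Our main theorem says that any algorithm can be modified, at a small cost in performance, so that on each program it is almost as secure as each of countably many admissible algorithms.

\begin{thm}\label{thm:main}
Let $\QQ$ be a countable class of algorithms, let $R_0$ be any algorithm, and let $0<\varepsilon\le1$. There is an algorithm $U$ with the following properties.
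\begin{enumerate}
\item Every admissible $Q\in\QQ$ $\OO(\log l)$-emulates $U$. In particular,
\[ r_{U,Q}(l)\in\OO(\log l). \]
\item $U(t)\le(1+\varepsilon)R_0(t)+1$ for every trace $t$ and every outcome of the coins. If $R_0$ is randomized, this refers to a copy of $R_0$ that $U$ simulates.
\item For all large $l$ there is a program $T_l\subseteq B^l$ such that $\LL_U(T_l)\in\OO(1)$, while $\LL_Q(T_l)\ge l/2$ for every deterministic algorithm $Q$. In particular, $r_{Q,U}(l)\in\Theta(l)$ for all such $Q$.
\end{enumerate}
The constants may depend on $n$, $B$, $\varepsilon$, and $\QQ$, and in (1) also on $Q$.
\end{thm}

One may take for $\QQ$ the class of all computable algorithms. If $\QQ$ can be listed effectively, $R_0$ is computable, and $\varepsilon$ is rational, then $U$ is computable as well. For deterministic algorithms, $r_{P,Q}\le2r_{Q,P}-1$ by~\cite[Theorem~6.3]{CKR19}. Items (1) and (3) show that with randomization the two ratios can be exponentially far apart.

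\begin{exa}
To see where the logarithm comes from, consider a program whose traces all have the same number of misses under LRU, and on which FIFO has between $1$ and $D$ additional misses. FIFO can produce $D$ observations. Now suppose that, on a trace where FIFO has $d$ additional misses, an algorithm has a number of additional misses that is uniform in $\{1,\dots,d\}$. The value $y$ then has probability at most $1/y$ on every trace, so that $\LL\le\sum_{y\le D}1/y\le1+\ln D$. Our algorithm produces this effect online, and relative to all admissible members of $\QQ$ at the same time.
\end{exa}

\subsection{Optimality}
The next theorem shows that the logarithm cannot be improved, that it requires unbounded control, and that some restriction on $Q$ is necessary.

\begin{thm}\label{thm:lower}
Let $P$ be any algorithm.
\begin{enumerate}
\item $\max\{r_{P,\LRU}(l),r_{P,\FIFO}(l)\}\in\Omega(\log l)$.
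\item If $P$ has finite control, this maximum is in $\Omega(\sqrt l)$.
\item If $B$ is finite, $P$ is competitive, and $Q$ is a deterministic finite-control algorithm that is not competitive, then $r_{P,Q}(l)\in\Omega(\sqrt l)$.
\end{enumerate}
\end{thm}

Item (3) applies, for example, to PLRU of capacity four, which is not competitive~\cite{RG08}. Now take $R_0=\LRU$ and let $\QQ$ consist of all deterministic finite-control algorithms. Lemma~\ref{lem:comp} and Theorems~\ref{thm:main} and~\ref{thm:lower} then give an exact characterization.

\begin{cor}\label{cor:iff}
Let $B$ be finite. There is a computable, competitive algorithm $U$ such that, for every deterministic algorithm $Q$ with finite control, either
\begin{itemize}
\item $Q$ is competitive and $r_{U,Q}(l)\in\OO(\log l)$, or
\item $Q$ is not competitive and $r_{P,Q}(l)\in\Omega(\sqrt l)$ for every competitive algorithm $P$.
\end{itemize}
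\end{cor}

\subsection{Security versus Performance}
A \emph{budget} is a nondecreasing function $\rho\colon\NN\to[1,\infty)$ with $\rho(2m)\le2\rho(m)$. An algorithm $P$ \emph{respects} $\rho$ if $\EE\,P(t)\le\LRU(t)+\rho(\LRU(t))$ for all $t$. Let
\[
\Lambda_\rho(l)=\log l+\sum_{m=1}^{l}\frac1{\rho(m)}.
\]

\begin{thm}\label{thm:trade}
Let $\rho$ be a budget.
\begin{enumerate}
\item For every countable class $\QQ$ there is an algorithm $U$ that respects $\rho$ and satisfies $r_{U,Q}(l)\in\OO(\Lambda_\rho(l))$ for all admissible $Q\in\QQ$.
\item If $B$ is infinite, every $P$ that respects $\rho$ satisfies $\max\{r_{P,\LRU}(l),r_{P,\FIFO}(l)\}\in\Omega(\Lambda_\rho(l))$.
\end{enumerate}
The constants do not depend on $\rho$.
\end{thm}

For infinite $B$, the budget $1+m^\alpha$ with $0<\alpha<1$ therefore buys a leak ratio of $\Theta(l^{1-\alpha})$. The budget $1+\varepsilon m$ with $0<\varepsilon\le1$ buys $\Theta(\log l+\varepsilon^{-1}\log(1+\varepsilon l))$.

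\subsection{Discussion}
\begin{enumerate}
\item The guarantees are relative, and this cannot be avoided. If $B$ is infinite, every algorithm has exactly $m$ misses on $m$ distinct blocks followed by repeats, so $\LL_P(B^l)=l$ for all $P$. What $U$ almost removes is the leakage that another admissible algorithm in $\QQ$ would have avoided.
\item The bounds are asymptotic and are not uniform in $Q$. For forgetful $Q$, the constant depends only on $n$, $\varepsilon$, the constant $h$ of $Q$, and the place of $Q$ in an enumeration. For other admissible $Q$ it also depends on $|B|$, through a compactness argument. We do not propose $U$ as a hardware design.
\item The adversary sees one total number of misses, and the coins are secret. An adversary who times the same trace repeatedly can average out the noise, and one who probes a shared cache sees different information. Our bounds do not address these adversaries.
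\end{enumerate}

\section{Tracking an Algorithm with Finitely Many Probes}\label{sec:probes}
Throughout Sections~\ref{sec:probes}--\ref{sec:upper}, $R$ is a deterministic forgetful algorithm with constant $h_R$, called the \emph{base}. We assume without loss of generality that $\LRU,\FIFO\in\QQ$. We simulate one run of each member of $\QQ$, and $\omega$ denotes the coins of these runs. Whenever a rule allows several blocks to be evicted, it takes the first one in a fixed order of $B$.

A \emph{probe} is a rule that selects the block to evict from the accesses so far, the current content, and the simulated runs so far. A probe can be started at any position of a trace, and it then begins with the current content of $R$. We use countably many probes.
\begin{itemize}
\item For each $Q\in\QQ$ there is a probe that \emph{follows} $Q$: it evicts a block that $Q$ does not hold after the current access. Such a block exists, because $Q$ holds the accessed block and the probe does not.
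\item If $B$ is finite, there are also the pinning and forking probes of Section~\ref{sec:ties}.
\end{itemize}
The goal of this section is to show that $Q$ stays close to $R$ as long as finitely many probes do.

\begin{prop}\label{prop:track}
For every admissible $Q\in\QQ$ there are a finite set $F_Q$ of probes and a constant $c$ with the following property. For each trace of length at most $l$, with probability at least $1-1/l$ over $\omega$, all segments $v$ satisfy:
\begin{enumerate}
\item[(a)] $Q[v]\le c\,(R[v]+\log l)$.
\item[(b)] If each probe in $F_Q$ runs throughout $v$, wherever it was started, and differs from $R$ by at most $\delta$ misses on every subsegment of $v$, then $|Q[v]-R[v]|\le c\,(\delta+\log l)$.
\end{enumerate}
The set $F_Q$ does not depend on $R$, and $c$ depends on $R$ only through $h_R$.
\end{prop}

We call $\omega$ \emph{typical} for $Q$ if (a) and (b) hold. The first ingredient of the proof is that a follower can fall behind $Q$ in misses only while a block lingers in $Q$.

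\begin{lem}\label{lem:follow}
Suppose that a cache $E$ follows $Q$ during a segment $v$. Then $v$ has a prefix $v'$, which is empty or has a block lingering in $Q$, such that
\[
-Q[v']-1\le E[v]-Q[v]\le n.
\]
For $Q=R$ we have $-h_R\le E[v]-R[v]\le n$, and the two contents coincide after $v$ if $R[v]\ge h_R$.
\end{lem}
\begin{proof}
Let $Z$ be the set of blocks that $Q$ holds and $E$ does not. No block enters $Z$ during $v$: an accessed block is in both caches, and $E$ never evicts a block that $Q$ keeps. Each access on which only $E$ misses removes a block from $Z$. This gives the upper bound.

Let $v'$ be the longest prefix after which $Z\ne\emptyset$, or the empty prefix if there is none. Any block in $Z$ after $v'$ has lingered in $Q$ during $v'$. One access later the contents coincide, and they do so from then on. This gives the lower bound. For $Q=R$ we have $R[v']<h_R$, which implies the remaining claims.
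\end{proof}

The second ingredient limits lingering. An \emph{$h$-cycle} is a segment that, once consecutive accesses to the same block are merged, reads $(x_1\cdots x_n)^h$ for distinct blocks $x_1,\dots,x_n$.

\begin{lem}\label{lem:tails}
Let $Q$ be settling with constant $h$. There is a constant $c$, independent of $R$, such that for each trace of length at most $l$, with probability at least $1-1/l$, all segments $v$ satisfy:
\begin{enumerate}
\item $Q[v]\le c\,(R[v]+\log l)$.
\item If a block lingers in $Q$ during $v$, then $v$ contains at most $c\log l$ disjoint $h$-cycles.
\item If a block lingers in $Q$ during $v$ and $Q$ is forgetful, then $Q[v]\le c\log l$.
\end{enumerate}
\end{lem}
\begin{proof}
There are at most $l^2$ nonempty segments. It suffices to show that each item fails for a fixed $v$ with probability at most $1/(3l^3)$.

For (1), use~\eqref{eq:pieces} to split $v$ into small segments $v_1,\dots,v_p$ with $p\le R[v]+1$. Let $X_i=\lfloor Q[v_i]/h\rfloor$. We apply Definition~\ref{def:adm} at the start of $v_i$ and after every $h$-th miss in it. This shows that $X_i\ge m$ has probability at most $2^{-m}$, conditionally on the run before $v_i$. The conditional expectation of $(3/2)^{X_i}$ is therefore at most $\sum_m(3/4)^m=4$. Markov's inequality gives $\Pr[\sum_iX_i\ge x]\le4^p(2/3)^x$, which is small enough for some $x\in\OO(p+\log l)$. Finally, $Q[v]\le h\cdot(p+\sum_iX_i)$.

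For (2), suppose that a block lingers during an $h$-cycle. Then $Q$ never holds all of $x_1,\dots,x_n$ at once, so it misses in each of the $h$ passes. As the cycle is small, this has conditional probability at most $1/2$. For $m$ disjoint cycles the probability is at most $2^{-m}$.

For (3), let $Q$ be forgetful with constant $h'$. Applying the definition after every $h'$-th miss shows that a block lingers for $mh'$ misses with probability at most $2^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:track}]
Assume the conclusions of Lemma~\ref{lem:tails}. They include (a). We put the probe that follows $Q$ into $F_Q$. Under the hypothesis of (b), Lemma~\ref{lem:follow} gives
\[
|Q[v]-R[v]|\le\delta+n+1+Q[v'],
\]
where $v'$ is empty or has a lingering block. If $Q$ is forgetful, then $Q[v']\in\OO(\log l)$ and we are done.

Otherwise $B$ is finite and $Q$ is settling with some constant $h$. We add to $F_Q$ the set $F$ given by Proposition~\ref{prop:ties} below. Any two of its probes differ by at most $2\delta$ on each subsegment of $v'$, and $v'$ contains $\OO(\log l)$ disjoint $h$-cycles. Hence $v'=v_0v_1$, where $v_0$ is small apart from at most its last access, and $v_1$ has $\OO(\delta+\log l)$ accesses that are not repeats. As $R$ is settling, $R[v_0]\le h_R+n+1$, and so $Q[v_0]\in\OO(\log l)$ by (a). Thus $Q[v']\in\OO(\delta+\log l)$.
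\end{proof}

\section{Cycles from Ties between Probes}\label{sec:ties}
In this section $B$ is finite. We show that a trace cannot avoid $h$-cycles for long unless two probes drift apart on it. A set of probes is \emph{$\delta$-tied} on a segment $v$ if all of them run throughout $v$ and any two differ by at most $\delta$ misses on every subsegment of $v$.

\begin{prop}\label{prop:ties}
For every $h\ge1$ there are a finite set $F$ of probes and a constant $c$, both independent of $R$, with the following property. Suppose that $F$ is $\delta$-tied on $v$ and that $v$ contains at most $\kappa$ disjoint $h$-cycles. Write $v=v_0v_1$, where $v_0$ is the shortest prefix with $n+1$ distinct blocks, or $v_0=v$ if $v$ is small. Then at most $c\,(\delta+\kappa+1)$ accesses of $v_1$ are not repeats.
\end{prop}

Besides the probe that follows LRU, we use two kinds of probes. In their definition, $C$ and $D$ are sets of $n-1$ blocks, and the \emph{collapsed} trace is the trace without its repeats.
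\begin{itemize}
\item The \emph{pinning probe} $\Pin_D$ always evicts a block outside $D$.
\item Let $w$ be a nonempty word, $o$ a residue modulo $|w|$, and $x,y\in B$. A \emph{fork} is a position of the collapsed trace that is congruent to $o$ and at which an occurrence of $w$ ends. Its \emph{join} is the first later access to a block outside $C$. The \emph{forking probe} $\Fork(w,o,C,D,x,y)$ evicts $x$ at a fork, and $y$ at a join that is not a fork, provided that it has to evict and holds this block. In all other cases it acts as $\Pin_D$.
\end{itemize}

Ties between forking probes force certain patterns to be about equally frequent. Let $A\subseteq B$ with $|A|>n$. A word is \emph{$A$-rich} if no two adjacent letters are equal and it has the form $w_1w_2w_3$, where each $w_i$ has exactly $A$ as its set of blocks. Let $s$ be the part of the collapsed trace that lies in $v_1$. We write $N(w)$ for the number of occurrences of $w$ in $s$. We write $N(w;C,x)$ for the number of those occurrences after which the first letter of $s$ outside $C$ exists and equals $x$.

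\begin{lem}\label{lem:fork}
Let $w$ be $A$-rich and end in $a'a$. Let $C\subseteq A$ have $n-1$ elements and contain $a$. Let $x,y\in A\setminus C$ be distinct, with $a'\in C\cup\{x,y\}$. There is a finite set of probes such that, whenever it is $\delta$-tied on $v$,
\[
|N(w;C,x)-N(w;C,y)|\le|w|\,\delta .
\]
\end{lem}
\begin{proof}
Let $S=(C\cup\{x,y\})\setminus\{a\}$ and $D=S\setminus\{a'\}$, so that $|S|=n$ and $|D|=n-1$. Fix a residue $o$ and consider
\[
E=\Fork(w,o,C,D,x,y)\qquad\text{and}\qquad E'=\Fork(w,o,C,D,y,x).
\]
Take a fork whose occurrence $w_1w_2w_3$ of $w$ lies in $s$. This occurrence contains no other fork. As $w_1$ contains a block outside $C$, all earlier forks have had their joins by the end of $w_1$. From then until the fork, both probes act as $\Pin_D$. They therefore hold all of $D$ after $w_2$, and their content is exactly $S$ after the penultimate letter $a'$ of $w$.

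At the fork both probes miss on $a$. Afterwards $E$ holds $C\cup\{y\}$ and $E'$ holds $C\cup\{x\}$. Both hit until the join, which precedes the next fork. Let $b$ be the block accessed at the join. If $b=x$, only $E$ misses. If $b=y$, only $E'$ misses. Otherwise both miss. In each case both then hold $C\cup\{b\}$, and they behave identically until the next fork.

Consider the subsegment from the first such fork to the end of $v$. On it, the misses of $E$ minus those of $E'$ equal the contribution of the residue $o$ to $N(w;C,x)-N(w;C,y)$. This contribution is thus at most $\delta$ in absolute value. Summing over $o$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:next}
Let $w$ be $A$-rich and end in $a'a$, and let $x\in A\setminus\{a,a'\}$. There is a finite set of probes such that, whenever it is $\delta$-tied on $v$,
\[
|N(wx)-N(wa')|\le n\,(|w|+1)\,\delta .
\]
\end{lem}
\begin{proof}
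As $|A|>n$, we can choose $C\subseteq A\setminus\{x,a'\}$ with $a\in C$ and $|C|=n-1$. For $z\in\{x,a'\}$, we sort the occurrences of $w$ by their next letter and obtain
\[
N(wz)=N(w;C,z)-\sum_{b\in C\setminus\{a\}}N(wb;C,z).
\]
Lemma~\ref{lem:fork} applies to $w$ with $y=a'$. It also applies, with the same $C$, $x$, and $y$, to each $wb$, which is $A$-rich and ends in two letters from $C$. Subtracting the two identities gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Enumerate the pinning probes, the forking probes, and the probe that follows LRU. Suppose that for every $m$ the claim fails for the first $m$ probes and $c=m$. We obtain segments with parameters $\delta_m,\kappa_m$ and words $s_m$ of length $L_m>m\,(\delta_m+\kappa_m+1)$. Let $N_m$ count occurrences in $s_m$. After passing to a subsequence, the limit
\[
\mu(w)=\lim_m N_m(w)/L_m
\]
exists for every nonempty word $w$. As $B$ is finite, $\sum_b\mu(b)=1$ and $\mu(w)=\sum_b\mu(wb)$.

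Call $w$ \emph{positive} if $\mu(w)>0$. Contiguous subwords of positive words are positive, and adjacent letters of a positive word differ. No word $w=(x_1\cdots x_n)^h$ with distinct $x_i$ is positive, because $N_m(w)\le|w|\,\kappa_m$. We contradict this in three steps.

\emph{Step 1: some positive word is not small.}
Take a positive word $ab$ of length two. For each $m$, choose a set $D$ of $n-1$ blocks of $v_0$ other than $a$ and $b$. The probe $\Pin_D$ holds $D$ throughout $v_1$, so it misses on $b$ in every occurrence of $ab$. There are only finitely many pinning probes, and $\delta_m\in o(L_m)$. Hence the probe that follows LRU has at least $\mu(ab)L_m-o(L_m)$ misses on $v_1$.

LRU has at most $n$ misses on a small segment, so its follower has at most $2n$ by Lemma~\ref{lem:follow}. Cut $s_m$ into consecutive windows of a fixed length $K>2n/\mu(ab)$. If all positive words were small, then all but $o(L_m)$ windows would be small. The follower would have at most $2nL_m/K+o(L_m)$ misses, which is a contradiction.

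\emph{Step 2: some positive word is rich.}
Among the sets of blocks of positive words, choose a set $A$ with $|A|>n$ that is maximal under inclusion. Let $w_0$ be a positive word whose set of blocks is $A$. We claim that some positive word contains three disjoint copies of $w_0$. Otherwise every positive word contains at most $2|w_0|$ occurrences of $w_0$. Counting occurrences in all, now overlapping, windows of length $K$ then gives
\[
(K-|w_0|+1)\,\mu(w_0)\le2|w_0|
\]
for every $K\ge|w_0|$, which is impossible. By maximality, a positive word with three such copies uses no block outside $A$. It is therefore $A$-rich.

\emph{Step 3: positive rich words can be extended freely.}
Let $w$ be positive and $A$-rich, with last letter $a$. We have $\mu(wa)=0$, and $\mu(wb)=0$ for $b\notin A$ by maximality. By Lemma~\ref{lem:next}, $\mu(wx)$ has the same value for all $x\in A\setminus\{a\}$. These values sum to $\mu(w)>0$. So each such $wx$ is positive, and it is again $A$-rich.

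By repeating Step~3 we can append $(x_1\cdots x_n)^h$ to $w$, for distinct $x_1,\dots,x_n\in A\setminus\{a\}$, and remain positive. This is the desired contradiction.
\end{proof}

\section{A Logarithmic Upper Bound on the Leak Ratio}\label{sec:upper}
We now construct $U$ from the base $R$ and a budget $\rho$. List the probes as $E_1,E_2,\dots$, and give $E_i$ the \emph{weight} $p_i=2^{-i-3}$. The weights sum to at most $1/8$.

\paragraph{The schedule.}
By simulation alone, $U$ divides the trace into rounds $j=0,1,\dots$. Round $j$ has two parts.
\begin{enumerate}
\item The \emph{idle part} lasts until $R$ has had at least $h_R$ misses in this part and at least $m_j$ misses in total. Here $m_j$ is the least $m$ with $\rho(m)\ge(n+1)2^{j+1}$, or $\infty$ if there is none.
\item In the \emph{active part}, all probes perform \emph{trials} in parallel. The trials of $E_i$ follow one another without gaps, except that $E_i$ takes no part in the first $i$ accesses of the trace. A trial starts the probe from the current content of $R$. It is \emph{completed} as soon as the numbers of misses of the probe and of $R$ during the trial differ by $2^j$. Each trial of $E_i$ has weight $p_i$. The round ends as soon as its completed trials have total weight at least $3$. Trials that are still open are then \emph{aborted}.
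\end{enumerate}
Either part may last until the trace ends. Only finitely many probes run at any position, and the simulation of a member of $\QQ$ can be carried out when it is first needed.

\paragraph{The evictions.}
In round $j$, the algorithm $U$ draws a threshold $\theta_j$ uniformly from $\{1,\dots,2^j\}$. Whenever a trial of $E_i$ starts, $U$ \emph{marks} it with probability $p_i$. All these choices are independent of each other and of $\omega$.

During the first marked trial of the round, with ties broken by index, $U$ copies the evictions of the probe. It stops doing so as soon as the probe and $R$ differ by $\theta_j$ misses in this trial, or the trial is aborted. At all other times $U$ follows $R$.

By Lemma~\ref{lem:follow}, $U$ has the same content as $R$ from the end of each idle part until the first marked trial of the round starts. It can therefore copy the probe.

\medskip
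The schedule depends only on $t$ and $\omega$, and not on the marks and thresholds. This prevents later rounds from cancelling the noise of earlier ones. Fix a trace $t$ of length at most $l$, and let $J=J(t,\omega)$ be the number of completed rounds. A completed round $j$ has at least $2^j$ accesses, so $J\le1+\log l$.

For each round $j$ whose active part is reached, let $Y_j$ be the misses of $U$ minus those of $R$, counted from the start of this active part to the start of the next one or to the end of $t$. Then $U(t)=R(t)+\sum_jY_j$. Given $\omega$, each $Y_j$ is a function of the marks and the threshold of round $j$. Lemma~\ref{lem:follow} gives
\begin{equation}\label{eq:Y}
-2^j-h_R\le Y_j\le2^j+n.
\end{equation}
If $j$ is the last round whose active part is reached, then $R(t)\ge m_j$, and therefore
\begin{equation}\label{eq:perf}
U(t)-R(t)\le(n+1)2^{j+1}\le\rho(R(t)).
\end{equation}
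If there is no such round, then $U(t)=R(t)$.

The next two lemmas show that the single number $J$ controls both how widely $U(t)$ is spread and how far it is from $Q(t)$.

\begin{lem}\label{lem:spread}
Let $K=h_R+n$. For all $\omega$ and $y$,
\[
\Pr[U(t)=y\mid\omega]\le(8K+5)\,2^{-J}.
\]
\end{lem}
\begin{proof}
Call a completed round \emph{successful} if one of its completed trials is marked and none of its aborted trials is. Each probe has at most one aborted trial in the round, so an aborted trial is marked with probability at most $1/8$. The completed trials have weight at least $3$, so none of them is marked with probability at most $e^{-3}$. Hence the rounds $0,\dots,J-1$ fail independently, each with probability at most $1/8+e^{-3}<1/4$.

Success depends only on the marks. Fix all marks, let round $j$ be successful, and fix all thresholds except $\theta_j$. The first marked trial of round $j$ is completed. The difference in misses changes by at most one per access, so in absolute value it reaches $\theta_j$. By Lemma~\ref{lem:follow}, following $R$ afterwards changes it by at most $K$. Thus $\bigl||Y_j|-\theta_j\bigr|\le K$. At most $2K+1$ of the $2^j$ values of $\theta_j$ can therefore lead to $U(t)=y$.

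We apply this to the last successful round and obtain
\[
\Pr[U(t)=y\mid\omega]\le4^{-J}+\sum_{j<J}4^{-(J-1-j)}\,(2K+1)\,2^{-j}\le(8K+5)\,2^{-J}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:close}
For every admissible $Q\in\QQ$ there is a constant $c$, independent of $\rho$, such that the following holds. If $\omega$ is typical for $Q$, then for all marks and thresholds
\[
|U(t)-Q(t)|\le W_J,\qquad\text{where}\quad W_j=c\,\bigl(2^j+\min\{m_j,l\}+(j+1)\log l\bigr).
\]
\end{lem}
\begin{proof}
By~\eqref{eq:Y}, $|U(t)-R(t)|\in\OO(2^J)$. It remains to compare $Q$ with $R$.

A miss of $R$ in the idle part of round $j$ is among the first $h_R$ misses of that part or among the first $m_j$ misses of the trace. So $R$ has at most $(J+1)h_R+\min\{m_J,l\}$ misses in all idle parts together. By Proposition~\ref{prop:track}(a), the idle parts contribute $\OO(\min\{m_J,l\}+(J+1)\log l)$ to $|Q(t)-R(t)|$.

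Now consider the active part of round $j$. We ignore the $\OO(1)$ initial accesses of the trace in which some probe of $F_Q$ takes no part. The probe $E_i$ has at most $3/p_i+2$ trials in the round, since otherwise the round would have ended earlier. The boundaries of the trials of the probes in $F_Q$ thus cut the active part into $\OO(1)$ pieces. Each piece lies within a single trial of each of these probes. On its subsegments, each of them therefore differs from $R$ by at most $2^{j+1}$ misses. By Proposition~\ref{prop:track}(b), the active part contributes $\OO(2^j+\log l)$. Summing over $j\le J$ completes the proof.
\end{proof}

\begin{prop}\label{prop:emul}
Every admissible $Q\in\QQ$ $\OO(\Lambda_\rho(l))$-emulates $U$. The matrix depends on $R$ only through $h_R$, and the constant does not depend on $\rho$.
\end{prop}
\begin{proof}
Let $t\in B^l$. For typical $\omega$, Lemmas~\ref{lem:spread} and~\ref{lem:close} give
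\[
\Pr[U(t)=y\mid\omega]\le(8K+5)\,2^{-J}\,\mathbf 1\bigl[\,|Q(t)-y|\le W_J\,\bigr].
\]
We bound the right-hand side by its sum over all possible values of $J$ and then average over $\omega$. This yields $\Pr[U(t)=y]\le\sum_q\Pr[Q(t)=q]\,G(q,y)$, where for $1\le q,y\le l$
\[
G(q,y)=\frac1l+(8K+5)\sum_{0\le j\le1+\log l}2^{-j}\,\mathbf 1\bigl[\,|q-y|\le W_j\,\bigr].
\]
The term $1/l$ accounts for the $\omega$ that are not typical. Each row sum of $G$ is at most
\[
1+(8K+5)\sum_{0\le j\le1+\log l}2^{-j}(2W_j+1)\ \in\ \OO\Bigl(\log l+\sum_{j\ge0}2^{-j}\min\{m_j,l\}\Bigr).
\]
Finally, $m<m_j$ holds exactly if $2^{-j}<2(n+1)/\rho(m)$. Therefore
\[
\sum_{j\ge0}2^{-j}\min\{m_j,l\}=\sum_{m=0}^{l-1}\ \sum_{j:\,m<m_j}2^{-j}\le\sum_{m=0}^{l-1}\frac{4(n+1)}{\rho(m)}\in\OO(\Lambda_\rho(l)).\qedhere
\]
\end{proof}

With $R=\LRU$, Proposition~\ref{prop:emul} and~\eqref{eq:perf} prove Theorem~\ref{thm:trade}(1). For Theorem~\ref{thm:main} we first turn $R_0$ into a suitable base.

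\begin{lem}\label{lem:base}
For every deterministic $R_0$ and $0<\eta\le1$ there is a deterministic forgetful $R$ with $h_R=\lceil2n/\eta\rceil+n$ and $R(t)\le(1+\eta)R_0(t)$ for all $t$.
\end{lem}
\begin{proof}
Let $H=\lceil2n/\eta\rceil$. The \emph{age} of a cached block is the number of misses of $R$ since the block was last accessed. If some block has age at least $H$, then $R$ evicts an oldest block, and we call this eviction \emph{forced}. Otherwise $R$ follows $R_0$.

A block that lingers for $H$ misses has age at least $H$. Each further miss then evicts a block that is at least as old, so the lingering block is gone within $n$ more misses.

Let $f$ be the number of forced evictions. The set $Z$ from the proof of Lemma~\ref{lem:follow} is initially empty, and a block can enter it only through a forced eviction. Hence $R(t)\le R_0(t)+f$. Each miss raises the sum of the ages by at most $n$, and each forced eviction removes at least $H$ from it. So $f\le nR(t)/H\le\eta R(t)/2$, and $R(t)\le R_0(t)/(1-\eta/2)\le(1+\eta)R_0(t)$.
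\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We simulate $R_0$ with coins that are independent of all others. For each value of these coins, Lemma~\ref{lem:base} with $\eta=\varepsilon/3$ gives a base $R$. We run the construction above with this base and with $\rho(m)=1+\varepsilon m/3$. All our bounds depend on $R$ only through $h_R$, so they survive averaging over the coins of $R_0$.

Item (1) follows from Proposition~\ref{prop:emul}, because $\Lambda_\rho(l)\in\OO(\log l)$. Item (2) follows from~\eqref{eq:perf}, because $(1+\varepsilon/3)^2\le1+\varepsilon$.

For item (3), let $d=\lfloor l/(8n)\rfloor$, and let $T_l$ consist of all extensions of $t_d$ to length $l$. For any deterministic $Q$ and any $0\le i\le l/2$, we can extend $t_d$ by $i$ accesses on which $Q$ misses and then by repeats. Hence $\LL_Q(T_l)\ge l/2$.

LRU and FIFO are deterministic and forgetful, so every $\omega$ is typical for them. Lemma~\ref{lem:close}, applied to $t_d$, gives $d=\FIFO(t_d)-\LRU(t_d)\le2W_J$. As $m_j\in\OO(2^j)$, we have $W_J\in\OO(2^J+\log^2l)$. Thus $2^J\in\Omega(l)$ for every $\omega$. An extension of $t_d$ has at least as many completed rounds as $t_d$. By Lemma~\ref{lem:spread}, $\Pr[U(t)=y]\in\OO(1/l)$ uniformly in $t\in T_l$ and $y$. Therefore $\LL_U(T_l)\in\OO(1)$.
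\end{proof}

\section{Lower Bounds on the Leak Ratio}\label{sec:lower}
As in~\cite[Section~5]{CKR19}, we extend traces until they all have the same number of misses under $Q$. When $P$ is randomized and $B$ is finite, there may be no block on which both algorithms are certain to miss. In that case we extend by random blocks. In this section $l$ is large and $M=\lfloor l/(8(n+1))\rfloor$.

\begin{lem}\label{lem:pad}
Let $Q$ be deterministic and let $P$ be any algorithm. Let $u_1,\dots,u_k$ be traces of length at most $M$, and let $X_i=P(u_i)-Q(u_i)$.
\begin{enumerate}
\item[(a)] If $B$ is infinite, then $r_{P,Q}(l)\ge\sum_y\max_i\Pr[X_i=y]$.
\item[(b)] For any $B$, if $I_1,\dots,I_k\subseteq\RR$ have pairwise distance greater than $4\sqrt l$, then
\[ r_{P,Q}(l)\ge\tfrac12\sum_i\Pr[X_i\in I_i]. \]
\end{enumerate}
\end{lem}
\begin{proof}
Let $T=\{t\in B^l\mid Q(t)=M\}$. Then $\LL_Q(T)=1$, so $r_{P,Q}(l)\ge\LL_P(T)$.

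For (a), extend $u_i$ by $M-Q(u_i)$ new blocks and then by repeats. This gives a trace in $T$ on which $P$ has $M+X_i$ misses.

For (b), let $B_0$ be a finite set of more than $n$ blocks that contains all blocks of $u_i$. Append independent uniform blocks from $B_0$ until $Q$ has $M$ misses in total, and give up after $\lfloor l/2\rfloor$ blocks. Then fill up to length $l$ with repeats. Each random block is a miss for $Q$ with probability at least $1/(n+1)$. The expected number of blocks needed is thus at most $l/8$, and we give up with probability at most $1/4$.

Fix the coins of $P$. The two algorithms hold equally many blocks, all of them from $B_0$, so they miss on the next random block with the same probability. The change in the difference of their misses is therefore a martingale with at most $l/2$ steps, each of size at most $1$. By Chebyshev's inequality, its final value exceeds $2\sqrt l$ in absolute value with probability at most $1/8$.

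Consequently, with probability at least $\frac12\Pr[X_i\in I_i]$, the extended trace $t$ lies in $T$ and $P(t)-M$ is within $2\sqrt l$ of $I_i$. The extension is independent of the coins of $P$, so some fixed $t\in T$ achieves at least this probability. The $2\sqrt l$-neighborhoods of the sets $I_i$ are disjoint, so their contributions to $\LL_P(T)$ add up.
\end{proof}

\begin{cor}\label{cor:sqrt}
Let $Q$ be deterministic, and let $u_1,u_2,\dots$ be traces with $|u_m|\in\OO(m)$. Suppose that there are constants $\gamma\ne0$ and $c,\eta>0$ such that, for all large $m$,
\[
\Pr\bigl[\,|P(u_m)-Q(u_m)-\gamma m|\le c\sqrt m\,\bigr]\ge\eta.
\]
Then $r_{P,Q}(l)\in\Omega(\sqrt l)$.
\end{cor}
\begin{proof}
Let $m\le l$ range over the positive multiples of $\lceil(2c+5)\sqrt l/|\gamma|\rceil$ with $|u_m|\le M$. There are $\Omega(\sqrt l)$ of them. Apply Lemma~\ref{lem:pad}(b) to the intervals of radius $c\sqrt l$ around $\gamma m$.
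\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Let $d_i=(8n)^i\lceil5\sqrt l\,\rceil$ and $I_i=\{x\mid d_i/2\le|x|\le3nd_i\}$. There are $\Omega(\log l)$ indices $i\ge0$ with $|t_{d_i}|\le M$, and the sets $I_i$ have pairwise distance greater than $4\sqrt l$. The numbers $P(t_{d_i})-\LRU(t_{d_i})$ and $P(t_{d_i})-\FIFO(t_{d_i})$ differ by $d_i$, and both are at most $3nd_i$ in absolute value. So one of them always lies in $I_i$. Adding the bounds of Lemma~\ref{lem:pad}(b) for LRU and for FIFO gives $r_{P,\LRU}(l)+r_{P,\FIFO}(l)\in\Omega(\log l)$.

(2) We have $t_d=a\,(x_1a\cdots x_na)^d$. The configuration of $P$ after a period, together with the number of misses in that period, forms a finite Markov chain. With positive probability it is in some fixed recurrent class after some fixed number of periods. We use the standard fact that, in a finite irreducible chain, the sum of $d$ successive values of a function deviates from $d$ times its stationary mean by $\OO(\sqrt d)$ in root mean square; see, e.g.,~\cite{KS60}. By Chebyshev's inequality there are constants $\alpha$ and $c$ such that $|P(t_d)-\alpha d|\le c\sqrt d$ with probability bounded away from zero. The rate $\alpha$ differs from the rate $n$ of LRU or from the rate $n+1$ of FIFO. Corollary~\ref{cor:sqrt} now applies.

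(3) Take $u$, $v$, and $\gamma$ from Lemma~\ref{lem:comp}. As $P$ is competitive and $\OPT(uv^m)\le|u|+n$, Markov's inequality shows that $P(uv^m)$ is bounded by a constant with probability at least $1/2$. Corollary~\ref{cor:sqrt} applies to the traces $uv^m$, with $-\gamma$ in place of $\gamma$.
\end{proof}

It remains to prove the lower bound of the trade-off. On the traces $t_d$ with distinct blocks LRU is optimal, so a small budget confines the misses of $P$ to a narrow range.

\begin{proof}[Proof of Theorem~\ref{thm:trade}(2)]
We use $t_d$ with pairwise distinct $x_i$, for $1\le d\le D$, where $D=\lfloor(M-1)/(2n)\rfloor\in\Omega(l)$. Let $X_d=P(t_d)-\LRU(t_d)$. Since LRU misses only once per block, $0\le X_d\le nd$. Hence
\[
\EE\,X_d\le\sigma(d):=\min\{\rho(2nd),\,nd\}.
\]
The function $\sigma$ is nondecreasing and at least $1$, and $\sigma(2d)\le2\sigma(d)$. Let
\[
f(y)=\max_d\Pr[X_d=y]\qquad\text{and}\qquad g(z)=\max_d\Pr[X_d=d-z].
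\]
As $P(t_d)-\FIFO(t_d)=X_d-d$, Lemma~\ref{lem:pad}(a) gives $\sum_yf(y)\le r_{P,\LRU}(l)$ and $\sum_zg(z)\le r_{P,\FIFO}(l)$. By Markov's inequality, for each $d$,
\[
\frac12\le\Pr[X_d\le2\sigma(d)]\le\sum_{d/2\le y\le2\sigma(d)}f(y)\ +\sum_{\substack{0\le y<d/2\\ y\le2\sigma(d)}}g(d-y).
\]
We divide by $\sigma(d)$, sum over $d\le D$, and bound the resulting coefficients.
\begin{itemize}
\item The value $f(y)$ occurs only for $d\le2y$ with $\sigma(d)\ge y/2$. Its coefficient is at most $4$.
\item The value $g(z)$ occurs only if $z\le d<2z$ and $d-z\le2\sigma(d)\le4\sigma(z)$. Its coefficient is at most $(4\sigma(z)+1)/\sigma(z)\le5$.
\end{itemize}
It follows that
\[
4\,r_{P,\LRU}(l)+5\,r_{P,\FIFO}(l)\ \ge\ \frac12\sum_{d\le D}\frac1{\sigma(d)}\ \ge\ \frac1{16n}\sum_{d\le D}\Bigl(\frac1d+\frac1{\rho(d)}\Bigr),
\]
where we used $\rho(2nd)\le4n\rho(d)$. The terms of the last sum are nonincreasing in $d$, so it is at least $D/l$ times the corresponding sum up to $l$. It is therefore in $\Omega(\Lambda_\rho(l))$.
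\end{proof}

\section{Related Work}\label{sec:related}
Leak competitiveness, the adversary model, and the question about randomization are due to Ca\~nones, K\"opf, and Reineke~\cite{CKR19}. Lemma~\ref{lem:pad} adapts their construction of equivalent traces, and Lemma~\ref{lem:comp} is a pumping argument like theirs. In their Section~4.3 they report non-dominance results by Schr\"oder for RANDOM under a related notion. We optimize over all randomized algorithms, and Theorem~\ref{thm:lower}(2) shows that RANDOM is far from the optimum. Adversaries who probe the cache are studied in~\cite{CKR17}. Reineke and Salinger~\cite{RS18} study how the number of misses reacts to small changes of a trace, whereas the traces of a program may here be arbitrarily far apart.

Timing leaks can also be reduced by delaying outputs, as in bucketing~\cite{KD09} and predictive mitigation~\cite{AZM10}. Our doubling rounds borrow from the latter. Rounding a quantity of size at most $l$ to geometrically spaced values is a known way of limiting its leakage to $\OO(\log\log l)$ bits~\cite{NBL19}. These mechanisms can increase the observed quantity at will. An eviction rule cannot, and how much influence it has depends on the future of the trace. Our construction shows that it has enough influence whenever two admissible algorithms drift apart.

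Combining several paging algorithms into one that performs almost as well as each of them goes back to Fiat et al.~\cite{FKL91}, and was developed further with methods from online learning~\cite{BB00,DM19}. Following a simulated algorithm lazily is a standard tool in this line of work. There it suffices to bound the misses of the combination from above. For leakage we need bounds from both sides, together with a bound on the probability of each single value. Forgetfulness is related to the eviction metrics of~\cite{RGBW07}, which are defined for pairwise distinct accesses.

Finally, Proposition~\ref{prop:ties} is inspired by the theorem of Schnorr and Stimm~\cite{SS72} that finite-state gamblers succeed on every sequence that is not normal. A cache can place a bet only at a miss, and only on blocks that it already holds. The forking probes show that such bets still detect the biases that we need.

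\section{Conclusions}\label{sec:concl}
The incomparability of cache algorithms in terms of timing leakage depends on determinism. For fully-associative caches and one observed execution, a single randomized eviction rule comes within $\log\log l+\OO(1)$ bits of each of countably many admissible algorithms, on every program and at an arbitrarily small relative cost in misses. For finite memory this covers all competitive deterministic algorithms with finite control. The term $\log\log l$ cannot be improved, even relative to LRU and FIFO alone.

\end{document}
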